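\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\hw}{\widehat\omega}
\newcommand{\bw}{\bar\omega}
\newcommand{\bn}{\boldsymbol{\eta}}
\newcommand{\bD}{\boldsymbol{\widetilde\Delta}}
\newcommand{\one}{\mathbf{1}}

\title{Short Proofs for Sparsity Recovery and Parameter Errors\\
in Off-White and Sparse Black Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the maximum sparsity recovery
theorem of Donati, Mammarella, Dabbene, Novara and Lagoa. The $\ell_1$
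estimate already solves their auxiliary verification problem, and what
remains is to complete one square. The theorem is proved with its original
constants and the projected dictionary in its threshold; with the projector
alone, as printed, it is false. Its counting bound needs the verification
vector to be unique or as sparse as the estimate, while its support
conclusion needs neither. The same computation yields a smaller threshold,
attained at every sparsity level. We also prove their parametric error bound,
with its explicit noise constants, from one Taylor expansion. This assumes a
twice continuously differentiable cost with nondegenerate Hessian, compact
perturbation sets with a star-shaped noise set, and a bounded estimator that
is exact without perturbations and continuous where the model residual
vanishes.
\end{abstract}

\section{Introduction}

\subsection{Overview and motivations}
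Physical laws often fix the form of a dynamical model but leave some
parameters unknown and some effects unexplained. Donati et al.~\cite{donati}
add to such an \emph{off-white} model a sparse \emph{black} model, built from
a dictionary of basis functions, and fit the two together. Two guarantees are
central to their analysis. One bounds the error in the physical parameters
\cite[Theorem~2]{donati}. The other certifies that the $\ell_1$ estimate uses
as few basis functions as the data allow \cite[Theorem~4]{donati}.

These guarantees come from two lines of work. The error bound belongs to the
sensitivity analysis of minimizers. There, the implicit function theorem
gives the derivative of the solution \cite{fiacco}, while quadratic growth
gives Lipschitz estimates with different constants \cite{bonnans}. The proof
in \cite{donati} takes the first route and handles noise and unmodeled
dynamics by separate arguments.

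The sparsity certificate belongs to the a posteriori analysis of sparse
approximations. Gribonval, Figueras i Ventura and Vandergheynst
\cite{gribonval} bounded the distance from a given approximation to any
competitor that is at least as sparse and as accurate. Novara \cite{novara}
gave verifiable conditions under which a combined $\ell_1$ and greedy
algorithm returns a sparsest solution. The proof in \cite{donati} eliminates
the physical parameters, imports the estimate of \cite{gribonval}, and applies
it, following \cite{novara}, to the solution of an auxiliary optimization
problem. The conclusion is then transferred back to the estimate.

\subsection{Setting and contributions}
Our main contribution is a direct proof of the sparsity theorem
(Theorem~\ref{thm:sparse}). In \cite{donati} the estimate is an exact $\ell_1$
minimizer. We observe that it therefore solves the auxiliary problem, and that
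all solutions of that problem have the same residual. It can then be compared
with a sparsest vector by completing a square. The proof uses no lemma and no
imported theorem. It also shows that the active-constraint hypothesis of
\cite{donati} is automatic, and it leads to a threshold in which a sum is
replaced by a difference (Corollary~\ref{cor:sharp}).

The ingredients are known. The coordinate bound that we derive is the one of
\cite{gribonval}, and we claim no priority for its derivation. The common
residual of $\ell_1$ minimizers \cite{tibshirani,zhang} and their sign
conditions \cite{fuchs} are standard, and the counting bound follows
\cite{novara}. What we add is the removal of the auxiliary problem, the
resulting short proof, and the smaller threshold.

For the error bound (Theorem~\ref{thm:bound}) the gain is more modest. The
mechanism is still the classical linearization of the stationarity equation.
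However, one expansion covers both kinds of perturbation, the implicit
function theorem is not used, and the Hessian is needed only where the model
residual vanishes.

Both printed statements need some care. The sparsity theorem has two
misprints and leaves open what happens if the verification problem has several
solutions (Remark~\ref{rem:reading}). The proof of the error bound uses
regularity that its statement does not list (Remark~\ref{rem:reg}). These
comments, and all theorem numbers quoted from \cite{donati}, refer to its
extended arXiv version.

\subsection{Paper organization}
Section~\ref{sec:frame} recalls the model. Sections~\ref{sec:bound}
and~\ref{sec:sparse} state the error bound and the sparsity results.
Section~\ref{sec:ex} gives examples that delimit them, and
Section~\ref{sec:concl} concludes. The two theorems are proved in the
Appendix.

\subsection{Notation}
We write $\|\cdot\|_p$, $1\le p\le\infty$, for the $\ell_p$ norm and the
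induced matrix norm, and $\|\cdot\|\doteq\|\cdot\|_2$. Sequences of vectors
are identified with their stacks. The indices of the nonzero entries of $v$
form the set $\supp(v)$, whose size is $\|v\|_0$. The all-ones vector is
$\one$.

\section{System identification framework}\label{sec:frame}
The system has true parameters $\bar\theta\in\R^{n_\theta}$ and obeys
\[
x_{k+1}=f(x_k,u_k;\bar\theta)+\Delta(x_k,u_k),\qquad z_k=h(x_k),
\]
where $f$ and $h$ are known and $\Delta$ is not. Over a horizon $T$ one
measures $\widetilde u_k=u_k+\eta^u_k$ and $\widetilde z_k=z_k+\eta^z_k$. The
model replaces $\bar\theta$ by a variable $\theta$, and $\Delta$ by a
black-box term $\delta$ with weights $\omega$.

Let $\bn=(\bn^u,\bn^z)$ collect the noise, and let $\bD$ collect the
uncompensated terms $\Delta-\delta$ along the horizon. As in
\cite[Section~4.2 and Appendix~D]{donati}, the initial state is known and the
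multi-step cost is regarded as a twice continuously differentiable function
$\mathcal C_T(\theta;w)$ of $\theta$ and of the perturbation $w=(\bn,\bD)$.

\section{Estimation error bound}\label{sec:bound}
Let $w$ range over $\mathcal W=\mathcal N\times\mathcal R$, where $\mathcal N$
and $\mathcal R$ are compact and contain the origin, and $\mathcal N$ is
star-shaped about the origin. The norm balls in \cite[Corollary~2]{donati} are
of this kind. For each $w$, let $\theta^\star(w)$ be a stationary point of
$\mathcal C_T(\cdot\,;w)$, for example a global or local minimizer. Define
\[
H(\bn)\doteq\partial_\theta\nabla_\theta\mathcal C_T,\qquad
G(\bn)\doteq\partial_{\bn}\nabla_\theta\mathcal C_T,
\]
both evaluated at $w=(\bn,0)$ and $\theta=\theta^\star(w)$.

\begin{assumption}[identifiability and regularity]\label{ass:bound}~
\begin{enumerate}[i)]
\item $H(\bn)\succ0$ for every $\bn\in\mathcal N$.
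\item $\theta^\star(0,0)=\bar\theta$.
\item The map $\theta^\star:\mathcal W\to\R^{n_\theta}$ is bounded, and it is
continuous at every point $(\bn,0)$.
\end{enumerate}
\end{assumption}

Under this assumption $H^{-1}G$ is continuous on $\mathcal N$. Denoting by
$[\cdot]_u$ and $[\cdot]_z$ the columns that multiply $\bn^u$ and $\bn^z$, we
can therefore set
\[
M_u\doteq\max_{\mathcal N}\big\|[H^{-1}G]_u\big\|_p,\qquad
M_z\doteq\max_{\mathcal N}\big\|[H^{-1}G]_z\big\|_p .
\]
The constants of \cite{donati} are strict upper bounds on these two numbers.

\begin{theorem}[parametric error bound]\label{thm:bound}
Under Assumption~\ref{ass:bound}, there is $M_\Delta<\infty$ such that, for
all $(\bn,\bD)\in\mathcal W$,
\begin{equation}\label{eq:bound}
\|\theta^\star(\bn,\bD)-\bar\theta\|_p\le
M_u\|\bn^u\|_p+M_z\|\bn^z\|_p+M_\Delta\|\bD\|_p .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:bound}.

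\begin{remark}[the regularity conditions]\label{rem:reg}
Items i) and ii) are Assumption~1 of \cite{donati}. The remaining conditions
make explicit what its proof uses: it differentiates $\theta^\star$, follows
the segment from $0$ to $\bn$, and passes from continuous differentiability to
a Lipschitz bound in $\bD$. Section~\ref{ex:jump} shows that continuity cannot
be dropped. For a bounded choice of global minimizers, item iii) holds as soon
as the minimizer is unique when $\bD=0$. Indeed, every cluster point of
$\theta^\star(w)$ as $w\to w_0$ minimizes $\mathcal C_T(\cdot\,;w_0)$.
\end{remark}

\begin{remark}[unspecified constants]
If any finite constants will do, apply the theorem with $\mathcal N=\{0\}$ and
with the whole of $w$ in the role of $\bD$. This gives a bound of the form
\eqref{eq:bound} for every bounded choice of global minimizers, continuous or
not. It requires only that $\bar\theta$ be the unique minimizer at $w=0$, with
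positive definite Hessian.
\end{remark}

\section{Maximum sparsity recovery}\label{sec:sparse}

\subsection{Single-step, linear-in-parameters setting}
When the state is measured and the model is linear in its parameters, the
one-step predictions of the data $\widetilde z\in\R^T$ are
$\Xi\theta+\Phi\omega$. The matrix $\Xi\in\R^{T,n_\theta}$ holds the physical
regressors and $\Phi\in\R^{T,m}$ holds the sampled basis functions. Both are
arbitrary in what follows.

Given a noise level $\mu\ge0$, a vector $\omega$ is \emph{feasible} if
$\|\widetilde z-\Xi\theta-\Phi\omega\|\le\mu$ for some $\theta$. Let
$\Upsilon_0$ be the orthogonal projector onto $(\operatorname{range}\Xi)^\perp$,
and put
\[
D\doteq\Upsilon_0\Phi,\qquad e(\omega)\doteq\Upsilon_0\widetilde z-D\omega .
\]
The distance from $\widetilde z-\Phi\omega$ to the range of $\Xi$ is
$\|e(\omega)\|$, so feasibility means $\|e(\omega)\|\le\mu$.

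\subsection{Problem definition}
A \emph{maximally sparse} vector $\bw$ and an \emph{$\ell_1$ minimizer} $\hw$
are any solutions of
\[
\bw\in\arg\min_{\|e(\omega)\|\le\mu}\|\omega\|_0,\qquad
\hw\in\arg\min_{\|e(\omega)\|\le\mu}\|\omega\|_1 .
\]
Let $M\doteq\|\hw\|_0$ and $\eta(\hw)\doteq\min_{i\in\supp(\hw)}|\hw_i|$. The
aim is to bound the excess $\kappa_e\doteq M-\|\bw\|_0\ge0$ without knowing
$\bw$.

\begin{definition}[threshold]
Let $\|r\|_{(D,n)}$ be the largest Euclidean norm of a subvector of $D^\top r$
with at most $n$ entries. Set
\[
\sigma\doteq\min_{0<\|d\|_0\le2M}\frac{\|Dd\|}{\|d\|},\qquad
\tau(\omega)\doteq
\frac{\|e(\omega)\|_{(D,1)}+\|e(\omega)\|_{(D,2M)}}{\sigma^2}.
\]
\end{definition}

\begin{assumption}[well-defined threshold]\label{ass:sparse}
A feasible vector exists, $\hw\ne0$, and $\sigma>0$.
\end{assumption}
This only ensures that the quantities above are defined. If $\hw=0$, then
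$\bw=0$ and there is nothing to prove.

The certificate of \cite{donati} is phrased in terms of a solution $\omega^v$
of the \emph{verification problem}
\begin{equation}\label{eq:ver}
\min_\omega\|\omega\|_1\quad\text{s.t.}\quad
\begin{cases}
\sign(\hw_i)\,\omega_i\ge\eta(\hw), & i\in\supp(\hw),\\
|\omega_i|<\eta(\hw), & i\notin\supp(\hw),\\
\|e(\omega)\|\le\mu .
\end{cases}
\end{equation}

\subsection{Theoretical analysis}

\begin{theorem}[maximum sparsity recovery]\label{thm:sparse}
Let Assumption~\ref{ass:sparse} hold, let $\omega^v$ be any solution of
\eqref{eq:ver}, and define
\[
\lambda\doteq\{i:|\omega^v_i|>\tau(\omega^v)\},\qquad
\bar\kappa_e\doteq M-\operatorname{card}(\lambda).
\]
\begin{enumerate}[i)]
\item If $\tau(\omega^v)<\eta(\hw)$, then $\supp(\hw)=\supp(\bw)$. In
particular, $\hw$ is maximally sparse.
\item Suppose that $\omega^v$ is the only solution of \eqref{eq:ver}, or that
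$\|\omega^v\|_0\le M$. Then $\omega^v=\hw$ and $\kappa_e\le\bar\kappa_e$. If
also $\tau(\omega^v)<\eta(\hw)$, then $\bar\kappa_e=0$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:sparse}.

\begin{remark}[relation with the printed statement]\label{rem:reading}
This is \cite[Theorem~4]{donati} without the hypothesis
$\|e(\omega^v)\|=\mu$, and with three points made precise.
\begin{enumerate}[a)]
\item The printed threshold has $\Upsilon_0$ in place of $D$. The proof there
applies \cite{gribonval} to the dictionary $\Upsilon_0\Phi=D$, and the printed
version is false (Section~\ref{ex:proj}).
\item The first constraint of \eqref{eq:ver} is printed as
$\omega_i\ge\sign(\hw_i)\eta(\hw)$. We use the form that the proof in
\cite{donati} relies on, which also appears in its multi-step version.
\item The printed statement calls $\omega^v$ \emph{the} solution, and its proof
uses an estimate of order $2M$, which presupposes $\|\omega^v\|_0\le M$. Part
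ii) covers both readings. With neither, the counting bound can fail
(Section~\ref{ex:many}).
\end{enumerate}
\end{remark}

Keeping track of one sign in the proof lowers the threshold.

\begin{corollary}[smaller threshold]\label{cor:sharp}
Under Assumption~\ref{ass:sparse}, let $r=e(\hw)$ and
\[
\tau^-\doteq\frac{\|r\|_{(D,2M)}-\|r\|_{(D,1)}}{\sigma^2}.
\]
Then $\{i:|\hw_i|>\tau^-\}\subseteq\supp(\bw)$. Hence $\tau^-<\eta(\hw)$
implies $\supp(\hw)=\supp(\bw)$.
\end{corollary}
The proof is in Appendix~\ref{app:sharp}. Section~\ref{ex:sharp} shows that,
for every $M$, the last conclusion can fail when $\tau^-=\eta(\hw)$.

\subsection{Multi-step, nonlinear-in-parameters extension}
Let $\widehat z(\theta,\omega)\in\R^T$ be a differentiable multi-step
predictor. Now let $(\widehat\theta,\hw)$ be a local minimizer of
$\|\omega\|_1$ subject to
$\|\widetilde z-\widehat z(\theta,\omega)\|\le\mu$, and let
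$\mathcal J_\theta,\mathcal J_\omega$ be the Jacobians of $\widehat z$ at that
point. Define $e$, $\bw$, $\sigma$, $\tau$ and $\omega^v$ as before, with
$(\Xi,\Phi,\widetilde z)$ replaced by the linearized data
\[
\big(\mathcal J_\theta,\ \mathcal J_\omega,\
\widetilde z-\widehat z(\widehat\theta,\hw)
+\mathcal J_\theta\widehat\theta+\mathcal J_\omega\hw\big).
\]
The last two signs are those of Taylor's formula; they are reversed in
\cite{donati}. The next result is the counterpart of
\cite[Theorem~6]{donati}.

\begin{corollary}[local recovery]
Suppose that $\hw\ne0$ and $\sigma>0$. If some $\omega$ has
$\|e(\omega)\|<\mu$, then Theorem~\ref{thm:sparse} and
Corollary~\ref{cor:sharp} hold for the linearized data. Otherwise $\bw=\hw$.
\end{corollary}
\noindent\textit{Proof.}\quad
The vector $\hw$ is feasible for the linearized data. In the first case it
suffices to show that it is an $\ell_1$ minimizer. If it is not, convexity
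gives $(\theta',\omega')$ with $\|\omega'\|_1<\|\hw\|_1$ and a linearized
residual of norm $\mu-\epsilon$, where $\epsilon>0$. Move a fraction $s>0$ of
the way from $(\widehat\theta,\hw)$ to this point. The $\ell_1$ norm decreases,
and the nonlinear residual has norm at most $\mu-s\epsilon+o(s)$. This
contradicts local optimality.

In the second case the feasible residuals form a convex subset of a Euclidean
sphere, so they coincide. Thus $D(\bw-\hw)=0$ with $\|\bw-\hw\|_0\le2M$, and
$\sigma>0$ gives $\bw=\hw$. \hfill$\blacksquare$

\section{Numerical examples}\label{sec:ex}
All the examples can be checked by hand. The first three use the following
test: if $\omega\ge0$, $\|e(\omega)\|=\mu$ and $D^\top e(\omega)=t\one$ with
$t>0$, then $\omega$ is an $\ell_1$ minimizer. Indeed, every feasible
$\omega'$ satisfies
\[
t(\|\omega'\|_1-\|\omega\|_1)\ge t\one^\top(\omega'-\omega)
=\mu^2-e(\omega)^\top e(\omega')\ge0 .
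\]

\subsection{The smaller threshold is attained}\label{ex:sharp}
Take $\Xi=0$, $\Phi=I_{M+1}$, $\mu=\sqrt{M+1}$ and
$\widetilde z=(\mu,\dots,\mu,1)^\top$. Then $\hw=\widetilde z-\one$ has $M$
nonzero entries, $\sigma=1$, and $\tau^-=\mu-1=\eta(\hw)$. Setting the first
entry of $\widetilde z$ to zero gives a feasible vector with a different
support. It is maximally sparse, since two zero entries force a squared
residual of at least $\mu^2+1$.

\subsection{The projector cannot replace the dictionary}\label{ex:proj}
Take $\Xi=\one\in\R^5$, and let $Q\in\R^{5,2}$ have orthonormal columns
orthogonal to $\one$. For $\epsilon>0$ put $\Phi=\epsilon Q$,
$\widetilde z=Q(9,4)^\top$ and $\mu=3\sqrt2$. Then
$\hw=\omega^v=(6,1)^\top/\epsilon$. This vector is not maximally sparse,
because $(9,0)^\top/\epsilon$ is feasible.

The threshold computed with $\Upsilon_0$ in place of $D$ is finite, since
$\ker\Upsilon_0$ is spanned by a vector with $5>2M$ nonzero entries. It does
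not depend on $\epsilon$, whereas $\eta(\hw)=1/\epsilon$. For small $\epsilon$,
the printed test thus certifies a false conclusion.

\subsection{Several verification vectors}\label{ex:many}
Take $\Xi=0$ and $\Phi=[\,I_5\ \ a\,]$ with $a=\frac14(0,1,1,1,1)^\top$. Let
$\widetilde z=(1+\epsilon)\one$ and $\mu=\epsilon\sqrt5$, with $\epsilon>0$.
Both
\[
\hw=(1,0,0,0,0,4)^\top\quad\text{and}\quad
\omega^v=(1,\tfrac12,\tfrac12,\tfrac12,\tfrac12,2)^\top
\]
are $\ell_1$ minimizers, and $\omega^v$ solves \eqref{eq:ver}. Here $M=2$, and
$\sigma>0$ because $\ker D$ is spanned by $(0,1,1,1,1,-4)^\top$. For small
$\epsilon$ we have $\tau(\omega^v)=3\epsilon/\sigma^2<\frac12$, so
$\bar\kappa_e=2-6<0\le\kappa_e$.

\subsection{A global minimizer that jumps}\label{ex:jump}
Let $x_{k+1}=(10\theta^2,\theta)^\top$ and $z_k=x_k$, with $\bar\theta=1$,
$T=1$, no input and $\bD=0$. Let the noise $\bn=(\eta_1,\eta_2)$ on $z_1$
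satisfy $\|\bn\|\le2$. Up to a term independent of $\theta$, the least-squares
cost is
\[
\tfrac12(10\theta^2-a)^2+\tfrac12(\theta-b)^2,\qquad
a=10+\eta_1,\quad b=1+\eta_2 .
\]
A global minimizer $\theta$ has $\theta b\ge0$, by comparison with $-\theta$.
It is nonzero, because the second derivative at $0$ is negative. Stationarity
then gives $200\theta^2=20a-1+b/\theta\ge20a-1\ge159$. Therefore
\[
H=600\theta^2-(20a-1)\ge400\theta^2,\qquad G=-(20\theta,\,1),\qquad
\|H^{-1}G\|<0.07 .
\]
Items i) and ii) of Assumption~\ref{ass:bound} hold. Yet at $\bn=(0,-2)$ the
unique global minimizer is $-1$. The error is $2$, while \eqref{eq:bound} with
$p=2$ would bound it by $0.14$.

\section{Conclusions and future works}\label{sec:concl}
For an exact $\ell_1$ minimizer, the sparsity certificate of \cite{donati},
written with the projected dictionary, follows from one completed square and
needs no second optimization problem. Under Assumption~\ref{ass:bound}, the
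parametric error bound follows from one Taylor expansion. The certificate
still depends on $\sigma$, a minimum over all supports of size at most $2M$.
Any positive lower bound can be used in its place, and finding cheap bounds of
this kind for projected dictionaries is a natural next step.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}
Fix $w_0=(\bn_0,0)\in\mathcal W$. Let $H=H(\bn_0)$, and let
$K=\partial_w\nabla_\theta\mathcal C_T$ at $(\theta^\star(w_0);w_0)$, so that
the noise columns of $K$ form $G(\bn_0)$. Let $w,w'\in\mathcal W$ tend to
$w_0$, and put $d=\theta^\star(w')-\theta^\star(w)$. Both estimates tend to
$\theta^\star(w_0)$, and $\nabla_\theta\mathcal C_T$ is continuously
differentiable. Subtracting the two stationarity equations gives
\[
0=Hd+K(w'-w)+o(\|d\|+\|w'-w\|).
\]
Since $H$ is invertible, $d=O(\|w'-w\|)$, and hence
\begin{equation}\label{eq:taylor}
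\theta^\star(w')-\theta^\star(w)=-H^{-1}K(w'-w)+o(\|w'-w\|).
\end{equation}
In particular, $t\mapsto\theta^\star(t\bn,0)$ has the continuous derivative
$-(H^{-1}G)(t\bn)\,\bn$ on $[0,1]$. Integrating it yields
\[
\|\theta^\star(\bn,0)-\bar\theta\|_p\le M_u\|\bn^u\|_p+M_z\|\bn^z\|_p .
\]
Next, the ratio $\|\theta^\star(\bn,\bD)-\theta^\star(\bn,0)\|_p/\|\bD\|_p$,
defined as zero when $\bD=0$, is bounded near every point of $\mathcal W$. At
points with $\bD=0$ this follows from \eqref{eq:taylor}, and elsewhere from
the boundedness of $\theta^\star$. By compactness the ratio has a finite
supremum $M_\Delta$, and the triangle inequality gives \eqref{eq:bound}.
\hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:sparse} and Corollary~\ref{cor:sharp}}

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}
Every $\ell_1$ minimizer has a residual of norm $\mu$, since otherwise it could
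be scaled down and stay feasible. The residuals of the minimizers thus form a
convex subset of a Euclidean sphere, that is, a single point $r$. The vector
$\hw$ satisfies the constraints of \eqref{eq:ver}. So it solves
\eqref{eq:ver}, the vector $\omega^v$ is also an $\ell_1$ minimizer, and
$\tau(\omega^v)=\tau(\hw)$. Call this value $\tau$.

Let $d=\bw-\hw$, so that $\|d\|_0\le2M$. Let $c$ equal $D^\top r$ on $\supp(d)$
and zero elsewhere. Feasibility of $\bw$ reads $\|r-Dd\|\le\mu=\|r\|$, whence
\[
\sigma^2\|d\|^2\le\|Dd\|^2\le2r^\top Dd=2c^\top d .
\]
Multiplying by $\sigma^2$ and completing the square, we get
\begin{equation}\label{eq:ball}
\|\sigma^2d-c\|\le\|c\|\le\|r\|_{(D,2M)} .
\end{equation}
Hence $\sigma^2|d_i|\le|c_i|+\|r\|_{(D,2M)}\le\sigma^2\tau$ for every $i$, and
so
\begin{equation}\label{eq:incl}
\{i:|\hw_i|>\tau\}\subseteq\supp(\bw).
\end{equation}

If $\tau<\eta(\hw)$, the left side of \eqref{eq:incl} is $\supp(\hw)$, which
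has $M$ elements. The right side has at most $M$, and i) follows. In case ii)
we have $\omega^v=\hw$, either by uniqueness or because $\omega^v-\hw$ lies in
$\ker D$ and has at most $2M$ nonzero entries. The left side of
\eqref{eq:incl} is then $\lambda$, and counting its elements gives ii).
\hfill$\blacksquare$

\begin{remark}[equivalent supports]
The second paragraph uses only $\|\bw\|_0\le M$ and
$\|e(\bw)\|\le\|e(\hw)\|$. Any $\omega'$ with these two properties therefore
satisfies $\|\omega'-\hw\|_\infty\le\tau(\hw)$, and has the same support and
signs as $\hw$ when $\tau(\hw)<\eta(\hw)$. This is the estimate of
\cite{gribonval} that \cite[Theorems~3 and~5]{donati} import, written with the
projected dictionary.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{app:sharp}
Put $g=D^\top r$ and $t=\|g\|_\infty=\|r\|_{(D,1)}$. Fix $i\in\supp(\hw)$ and
let $s=\sign(\hw_i)$. We claim that $sg_i=t$. Otherwise choose $j$ with
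$|g_j|=t$, and let $v=\sign(g_j)b_j-sb_i$, where $b_1,\dots,b_m$ is the
standard basis. Then $r^\top Dv=t-sg_i>0$. For small $\epsilon>0$ it follows
that $\|e(\hw+\epsilon v)\|<\mu$, while $\|\hw+\epsilon v\|_1\le\|\hw\|_1$.
This is impossible, since every $\ell_1$ minimizer has a residual of norm
$\mu$.

If $\bw_i=0$, then $d_i=-s|\hw_i|$ and $c_i=st$. The $i$-th coordinate in
\eqref{eq:ball} gives $\sigma^2|\hw_i|+t\le\|r\|_{(D,2M)}$, that is,
$|\hw_i|\le\tau^-$. This proves the inclusion, and the last assertion follows
from $\|\bw\|_0\le M$. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{donati}
C.~Donati, M.~Mammarella, F.~Dabbene, C.~Novara, and C.~Lagoa,
``Combining off-white and sparse black models in multi-step physics-based
systems identification,'' arXiv:2405.18186, 2024. Journal version:
\emph{Automatica}, vol.~179, art.~112409, 2025.

\bibitem{fiacco}
A.~V. Fiacco, ``Sensitivity analysis for nonlinear programming using penalty
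methods,'' \emph{Mathematical Programming}, vol.~10, pp.~287--311, 1976.

\bibitem{bonnans}
J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization
Problems}. Springer, 2000.

\bibitem{gribonval}
R.~Gribonval, R.~M. Figueras i Ventura, and P.~Vandergheynst,
``A simple test to check the optimality of a sparse signal approximation,''
\emph{Signal Processing}, vol.~86, no.~3, pp.~496--510, 2006.

\bibitem{novara}
C.~Novara, ``Sparse identification of nonlinear functions and parametric Set
Membership optimality analysis,'' \emph{IEEE Transactions on Automatic
Control}, vol.~57, no.~12, pp.~3236--3241, 2012.

\bibitem{tibshirani}
R.~J. Tibshirani, ``The lasso problem and uniqueness,'' \emph{Electronic
Journal of Statistics}, vol.~7, pp.~1456--1490, 2013.

\bibitem{zhang}
H.~Zhang, W.~Yin, and L.~Cheng, ``Necessary and sufficient conditions of
solution uniqueness in 1-norm minimization,'' \emph{Journal of Optimization
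Theory and Applications}, vol.~164, pp.~109--122, 2015.

\bibitem{fuchs}
J.-J. Fuchs, ``On sparse representations in arbitrary redundant bases,''
\emph{IEEE Transactions on Information Theory}, vol.~50, no.~6,
pp.~1341--1344, 2004.

\end{thebibliography}
\end{document}
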